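# Streaming the Fréchet Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euclidean mean of a data stream can be maintained in a single vector. Its Riemannian counterpart, the Fréchet mean, is usually tracked by a moving geodesic average, which need not return the mean of the data. In this paper, we determine how much memory it takes to locate the Fréchet mean to within $\varepsilon$ standard deviations after one pass over an arbitrary stream. In hyperbolic space of any dimension, the memory of $1/\varepsilon$ points is necessary and sufficient, up to logarithmic factors. This improves quadratically on random sampling. We then study positive definite matrices, where the answer is different. For $3\times3$ matrices the optimal number of points is $\varepsilon^{-4/3}$. For large matrices it is $\varepsilon^{-2}$, so random sampling is optimal, even when every matrix is well conditioned.

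## 1. Introduction

Many learning systems place their features in hyperbolic space (Chami et al., 2019) or on the manifold of positive definite matrices (Brooks et al., 2019). Averaging on these spaces is done with the Fréchet mean. Lou et al. (2020) showed how to differentiate this mean, gave a fast hyperbolic solver, and used both to define Riemannian batch normalization.

One property of the Euclidean mean did not carry over: it can be updated as data arrive, after which the data can be discarded. Lou et al. (2020, Appendix G) identify such an update as the missing piece in a full generalization of batch normalization, and use momentum in its place. The obstacle is that later points move the mean, and on a curved space the pull of the earlier points at the new location is not determined by their own mean. Something more must be remembered.

We determine how much. Error is measured in units of the Fréchet standard deviation, since this is the scale by which a normalization layer divides. The contributions, summarized in Table 1, are as follows.

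- We give a one-pass algorithm for $n$-dimensional hyperbolic space that uses $\widetilde O(n/\varepsilon)$ bits. The points may arrive in any order and may be as close to the boundary as their precision allows.
- We prove a matching lower bound for every $n\ge2$. It applies to all summaries, whatever their form.
- We show that $3\times3$ positive definite matrices, such as diffusion tensors, require $\widetilde\Theta(\varepsilon^{-4/3})$ bits.
- We show that $p\times p$ matrices with $p\ge1/\varepsilon$ require $\Omega(p^2/\varepsilon^2)$ bits. Thus no method for general Hadamard manifolds improves on the rate of random sampling.

**Table 1.** Memory of a running Fréchet mean, divided by the dimension of the space, up to logarithmic factors.

| Space | Lower bound | Upper bound |
|---|---|---|
| Euclidean | $1$ | $1$ |
| Hyperbolic, any $n\ge2$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
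| Matrices, $p=3$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-4/3}$ |
| Matrices, fixed $p\ge4$ | $\varepsilon^{-2+2/p}$ | $\varepsilon^{-2+2/(\lfloor p^2/4\rfloor+2)}$ |
| Matrices, $p\ge1/\varepsilon$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

## 2. Related Work

**Running Fréchet Means.** Iterated geodesic averaging converges to the Fréchet mean for independent samples (Sturm, 2003), and for matrices it also converges when the data are cycled indefinitely (Holbrook, 2012). Momentum versions are used in batch normalization (Brooks et al., 2019; Lou et al., 2020; Kobler et al., 2022). For one pass in arbitrary order, the best previous guarantee we know is the $O(\varepsilon^{-2})$ points that follow from Sturm's theorem, and we know of no previous memory lower bound. Hyperbolic coresets have been constructed for a different task, farthest-point queries (Park & Vigneron, 2025).

**Sketching Kernel Sums.** Discrepancy methods compress scalar kernel sums (Phillips & Tai, 2020), and Charikar et al. (2024) combine them with space partitions. For the $n$-dimensional vector sums in attention, Kochetkova et al. (2025) store $\widetilde O(\sqrt n/\varepsilon)$ vectors; see also Chen et al. (2026). Liberty et al. (2026) show that the factor $\sqrt n$ is needed by subsets of the data, and prove a sketching lower bound by indexing. Our sketch avoids this factor by storing accumulated vectors. It combines two classical ideas: fitted control variates (Bakhvalov, 1959; Oates et al., 2017) and the loss bound for the Widrow–Hoff rule (Cesa-Bianchi et al., 1996).

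**Subspace Sketches and Discrepancy.** Our lower bound for small matrices follows the spherical-harmonic method of Bourgain et al. (1989) and Li et al. (2023), applied to a logarithmic kernel. The matching upper bound uses partial coloring (Lovett & Meka, 2015) and merge-and-reduce (Chazelle & Matoušek, 1996). Its product step is an analogue of multilevel range searching (Matoušek, 1993).

## 3. Background

In this section, we collect the geometric facts that we use and define the problem.

### 3.1. Riemannian Geometry Background

**The two spaces:** We write $\mathbb H^n$ for the Poincaré ball of curvature $-1$, with base point $o=0$. We write $\mathbb P_p$ for the real positive definite $p\times p$ matrices, with base point $o=I$. In an orthonormal frame at $Y\in\mathbb P_p$,
$$\log_YX=\log(Y^{-1/2}XY^{-1/2}),\qquad d(X,Y)=\|\log_YX\|_F .$$

**Fréchet mean and variance:** For points $x_1,\dots,x_t$ of a Hadamard manifold $\mathcal M$, let
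$$F(y)=\frac1{2t}\sum_id(x_i,y)^2,\qquad g(y)=-\operatorname{grad}F(y)=\frac1t\sum_i\log_yx_i .$$
The Fréchet mean $\mu$ is the minimizer of $F$, and the variance is $\sigma^2=2F(\mu)$. We write $g_P$ when the list of points $P$ needs to be named.

**Standard facts** (Karcher, 1977; Sturm, 2003)**:** The function $d(\cdot,y)$ is geodesically convex, and $\log_y$ is $1$-Lipschitz. The mean lies in every closed convex set containing the data. Moving each point by at most $\delta$ changes $\mu$ and $\sigma$ by at most $\delta$. The Hessian of $\frac12d(x,\cdot)^2$ at $y$ has eigenvalues between $1$ and
$$\rho\coth\rho\le1+\min(\rho,\rho^2),\tag{1}$$
where $\rho=d(x,y)$ in $\mathbb H^n$ and $\rho=\|\log_yx\|_{\rm op}\le d(x,y)$ in $\mathbb P_p$.

**Lemma 3.1.** *If $\operatorname{Hess}F\preceq\zeta I$ on the geodesic from $y$ to $\mu$, then*
$$d(y,\mu)\le\|g(y)\|\le\zeta\,d(y,\mu),\qquad\|g(y)-\log_y\mu\|\le(\zeta-1)\|g(y)\|.$$

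*Proof.* Integrate the Hessian along the geodesic in a parallel frame. Since $g(\mu)=0$, this gives $g(y)=H\log_y\mu$ for a symmetric $H$ with $I\preceq H\preceq\zeta I$. ∎

### 3.2. Running Means

**Inputs:** A point of $\mathbb H^n$ or $\mathbb P_p$ has *$b$ bits* if its coordinates are multiples of $2^{-b}$ of absolute value at most $2^b$. A stream is a sequence of $t\le N$ such points.

**Running mean:** For $0<\varepsilon\le\frac12$, an *$\varepsilon$-running mean with $S$ bits* is a randomized algorithm that reads the stream once and retains $S$ bits after each arrival. For every fixed stream, it must produce from its state a point $\hat\mu$ with
$$\Pr[\,d(\hat\mu,\mu)\le\varepsilon\sigma\,]\ge2/3 .$$
This requirement is invariant under rescaling the metric, so the value of the curvature is immaterial. Computation between arrivals is not charged. Our lower bounds allow free access to random bits, while our algorithms pay for those they retain.

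**Logarithmic factors:** Let $\Lambda=b+\log_2(N\dim\mathcal M/\varepsilon)$ be the word length. The notation $\widetilde O$ hides powers of $\Lambda$. Unnamed constants $c,C$ are positive and may change from line to line. They may depend on $p$ when $p$ is called fixed.

## 4. A Running Mean for General Hadamard Manifolds

In this section, we record the sampling baseline and present the two tools that improve on it.

### 4.1. Random Sampling

The *inductive mean* of $z_1,\dots,z_m$ starts at $z_1$ and, at step $i$, moves a fraction $1/i$ of the way to $z_i$. For independent uniform samples from the data, its expected squared distance to $\mu$ is at most $\sigma^2/m$ (Sturm, 2003, proof of Theorem 4.7). Reservoir sampling and Markov's inequality give the following.

**Proposition 4.1.** *On every Hadamard manifold, $\lceil3/\varepsilon^2\rceil$ stored points and a counter suffice for an $\varepsilon$-running mean.*

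### 4.2. From Gradient Sketches to Running Means

Let $\mathcal M$ be $\mathbb H^n$, or $\mathbb P_p$ with $p$ fixed. All $b$-bit points lie within some distance $R=O(\Lambda)$ of $o$, where $R\ge1$. Distinct ones are at distance at least $N\eta$, for some $\eta=2^{-O(\Lambda)}\le1$.

A *$\gamma$-gradient sketch* is a one-pass summary of a stream promised to lie in a given ball $B(z,r)$, where $d(o,z)\le R+1$ and $r\ge\eta$. For each fixed $y\in B(o,2R)$, with probability at least $0.9$, it estimates $\sum_i\log_yx_i$ with error at most $\gamma t\,(r+d(z,y))$.

**Theorem 4.2.** *Suppose that there is a $\gamma$-gradient sketch with $S_0$ bits for $\gamma=\varepsilon/(C\Lambda)$. Then there is an $\varepsilon$-running mean with $\widetilde O(S_0+\dim\mathcal M)$ bits. It is deterministic if the sketch is.*

*Proof.* See Appendix A. ∎

### 4.3. A Sketch for Vector-valued Kernel Sums

Let $K(x,x')=\langle\psi(x),\psi(x')\rangle$, where $\psi$ takes values in the unit ball of a Hilbert space. Algorithm 1 estimates $\sum_if(x_i)v_i$ for a function $f$ that is revealed only after the stream has ended.

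---

**Algorithm 1** Kernel sketch

**Inputs:** Points $x_i$, vectors $v_i$, a kernel $K$, and a budget $m$.

**Update:** for $i=1,2,\dots$:

1. For each stored pair $(x_s,W_s)$, set $W_s\leftarrow W_s+K(x_s,x_i)v_i$.
2. With probability $\pi_i=\min(1,m/i)$, store $(x_i,W_i)$ with $W_i=v_i/\pi_i$.

**Query** $f$**:** for each stored $s$, in order of arrival, set
$$\alpha_s=f(x_s)-\sum_{\text{stored }s'<s}\alpha_{s'}K(x_{s'},x_s).$$
Return $\widehat V=\sum_s\alpha_sW_s$.

---

**Theorem 4.3.** *Let $f=\langle\chi,\psi(\cdot)\rangle$, and let $U$ be a linear map into a Euclidean space. Then $\sum_s\alpha_s^2\le\|\chi\|^2$ and*
$$\mathbb E\,\Big\|U\Big(\widehat V-\sum_{i\le t}f(x_i)v_i\Big)\Big\|^2\le\Big(\frac tm\Big)^2\|\chi\|^2\max_i\|Uv_i\|^2 .$$
*Suppose also that the points are partitioned into cells, that $K$ vanishes between different cells, and that $f$ is supported on one cell. Then the maximum may be restricted to that cell.*

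*Proof.* Let $B_i$ indicate that $x_i$ is stored. Put $\chi_i=\chi-\sum_{\text{stored }s<i}\alpha_s\psi(x_s)$ and $e_i=\langle\chi_i,\psi(x_i)\rangle$. The residual $e_i$ depends only on $B_1,\dots,B_{i-1}$, and it equals $\alpha_i$ when $B_i=1$. Therefore
$$\|\chi_{i+1}\|^2=\|\chi_i\|^2-B_ie_i^2\,(2-K(x_i,x_i))\le\|\chi_i\|^2-B_ie_i^2 .$$
Summing gives the first claim and $\sum_i\pi_i\,\mathbb Ee_i^2\le\|\chi\|^2$.

Expanding the accumulators $W_s$ gives
$$\widehat V-\sum_if(x_i)v_i=\sum_i(B_i/\pi_i-1)\,e_iv_i .$$
The summands are martingale differences, so the mean square error is $\sum_i(1/\pi_i-1)\,\mathbb Ee_i^2\,\|Uv_i\|^2$. Now use $1/\pi_i-1\le(t/m)^2\pi_i$. For the last claim, induction shows that $e_i=0$ outside the cell. ∎

## 5. Hyperbolic Running Mean

### 5.1. Upper Bound

Each step of the solver of Lou et al. (2020, Algorithm 1) forms a sum of the vectors $(1,x_i,\|x_i\|^2)$, with scalar weights that depend on the current iterate. The gradient is a linear image of the same sum, which suggests sketching it with Algorithm 1. There are two difficulties:

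1. The weights must be written as kernel functions of small norm, in every dimension.
2. The linear image of a single vector can be exponentially large in the radius of the data.

We resolve the first by splitting the weights into Gaussian scales. We resolve the second by confining each scale to a cell of comparable diameter.

**Theorem 5.1.** *For every $n$, there is an $\varepsilon$-running mean in $\mathbb H^n$ with $\widetilde O(n/\varepsilon)$ bits.*

*Proof.* Appendix B constructs a $\gamma$-gradient sketch with $\widetilde O(n/\gamma)$ bits. Apply Theorem 4.2. ∎

### 5.2. Lower Bound

**Theorem 5.2.** *Let $\varepsilon$ be sufficiently small, $N\ge1/\varepsilon$ and $b\ge C\log(n/\varepsilon)$. Every $\varepsilon$-running mean in $\mathbb H^n$ uses*

*(a) $\Omega\big(n/(\varepsilon\log^2(1/\varepsilon))\big)$ bits, for every $n\ge2$;*

*(b) $\Omega(n/\varepsilon)$ bits if $n\ge1/\varepsilon$, even when all points lie within distance $1$ of the origin.*

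*Proof.* See Appendix C. ∎

**Remark.** The Einstein midpoint (Gulcehre et al., 2019), the Lorentzian centroid (Law et al., 2019) and tangent averaging at a fixed base point are functions of a pooled statistic $\sum_i\Phi(x_i)$. Theorem 5.2 covers every choice of $\Phi$ and of read-out, including learned ones. At logarithmic precision, accuracy $\varepsilon$ requires about $n/\varepsilon$ pooled features.

## 6. Case Study: Positive Definite Matrices

We now turn to the other space on which Riemannian batch normalization is commonly used. In the lower bounds of this section, $\varepsilon$ is sufficiently small, $N\ge\varepsilon^{-2}$ and $b\ge C\log(p/\varepsilon)$.

### 6.1. Large Matrices

The pull of a data point $e^A$ at the location $e^B$ contains the product $ABA$. Different choices of $B$ reveal different Fourier coefficients of the data, and a summary must keep a constant fraction of this information.

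**Theorem 6.1.** *For every $p\ge2$, every $\varepsilon$-running mean in $\mathbb P_p$ uses $\Omega(p^2\min(\varepsilon^{-2},p^2))$ bits, even when all eigenvalues lie in $[\frac12,2]$.*

*Proof.* See Appendix D.1. ∎

For $p\ge1/\varepsilon$, this matches Proposition 4.1 up to one factor of the word length.

### 6.2. Small Matrices

For fixed $p$, ill-conditioned matrices behave like points and hyperplanes of projective space. The exponent then comes from geometric discrepancy.

**Theorem 6.2.** *Fix $p\ge2$. Let $D=p-1$ if $p\le3$, and $D=\lfloor p^2/4\rfloor+1$ otherwise.*

*(a) Every $\varepsilon$-running mean in $\mathbb P_p$ uses $\Omega\big(\varepsilon^{-2+2/p}/\log^7(1/\varepsilon)\big)$ bits.*

*(b) There is a deterministic $\varepsilon$-running mean with $\widetilde O(\varepsilon^{-2+2/(D+1)})$ bits.*

*In particular, the optimal exponent is $1$ for $p=2$ and $4/3$ for $p=3$.*

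*Proof.* For (a), see Appendix D.2. For (b), apply Theorem 4.2 to the sketch of Appendix E. ∎

## 7. Conclusion and Future Work

Up to logarithmic factors, a running Fréchet mean costs $\varepsilon^{-1}$ points in hyperbolic space, $\varepsilon^{-4/3}$ points for $3\times3$ matrices, and $\varepsilon^{-2}$ points for large matrices.

The exponent for fixed $p\ge4$ remains open. We conjecture that the lower bound $2-2/p$ is correct. The logarithmic factors in our upper bounds are also large, and we have not tested the algorithms in networks. Reducing these factors is the natural next step toward a practical normalization layer.

## A. Derivation of Running Means from Gradient Sketches

In this section, we prove Theorem 4.2. If all points coincide, the algorithm detects this and returns $x_1$. Otherwise $t\sigma\ge\sum_id(x_i,\mu)\ge N\eta$. Writing $s(y)=\sqrt{2F(y)}$, we then have
$$\eta\le\sigma\le s(y),\qquad\sum_id(x_i,y)\le t\,s(y).$$

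(1) **Grouping the stream:** Maintain the inductive mean $z_i$ of the stream, rounding with error at most $\eta/N$ at each step. This takes $O(\Lambda\dim\mathcal M)$ bits. By convexity of distance, for every $y$,
$$d(z_i,y)\le\frac1i\sum_{j\le i}d(x_j,y)+\eta .\tag{2}$$
A point $x_i$ with $2^e\le i<2^{e+1}$ is given the center $z(i)=z_{2^e}$. Its radius is the least $r\in\{\eta,2\eta,4\eta,\dots\}$ with $d(x_i,z(i))\le r$. Points with the same $e$ and $r$ form a group $G$, with center $z_G$ and radius $r_G$. There are $O(\Lambda^2)$ groups.

By (2), the points with a given $e$ satisfy $\sum_id(z(i),y)\le2t\,s(y)$. Hence
$$\sum_G|G|\,(r_G+d(z_G,y))\le\sum_i\big(\eta+2d(x_i,y)+3d(z(i),y)\big)=O(\Lambda)\,t\,s(y).\tag{3}$$

(2) **Estimating the gradient:** For each group, and for each of $T=O(\Lambda^2)$ iterations, keep $O(\Lambda)$ independent gradient sketches. Among their answers to a query, select one with the least median distance to all the answers. If a majority are correct, the selected answer has at most three times the permitted error.

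Each iteration uses fresh sketches, which are independent of its query point. By (3), a Chernoff bound and a union bound, with probability at least $2/3$ all iterations obtain an estimate $\hat g$ with
$$\|\hat g-g(y)\|\le\varepsilon s(y)/2,$$
as long as the queries remain in $B(o,2R)$.

(3) **Proof of convergence:** Let $\zeta=6R$. Start at $y=o$ and repeat $y'=\exp_y(\hat g/\zeta)$. Put $E=F(y)-F(\mu)$, so that $s(y)^2=\sigma^2+2E$. Strong convexity gives
$$d(y,\mu)^2\le2E\le\|g(y)\|^2 .$$
Initially $E\le R^2/2$. While this holds, $y$ lies in $B(o,2R)$, and $\|g(y)\|\le s(y)\le3R$. The step therefore has length at most $1$, and (1) bounds the Hessian along it by $\zeta$. Thus
$$E'\le E-\frac{\|g(y)\|^2}{2\zeta}+\frac{\|\hat g-g(y)\|^2}{2\zeta}\le\Big(1-\frac1{2\zeta}\Big)E+\frac{\varepsilon^2\sigma^2}{8\zeta}.$$
Since $\sigma\le R$, the bound $E\le R^2/2$ persists. After $T=O(R\log(R/(\varepsilon\eta)))$ steps we have $E\le\varepsilon^2\sigma^2/2$, and so $d(y,\mu)\le\varepsilon\sigma$. ∎

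## B. Derivation of the Hyperbolic Gradient Sketch

In this section, we complete the proof of Theorem 5.1. Let $x$ be an input and let $y\in B(o,2R)$ be the query. Write
$$\beta_x=1-\|x\|^2,\quad A=\|x-y\|^2,\quad Q=A+\beta_x\beta_y,\quad u=\beta_y(x-y)-Ay,\quad d=d(x,y).$$
Then $\beta_x\ge4^{-b}$ and $\beta_y\ge e^{-2R}$. For fixed $y$, the vector $u$ is a linear function of $v(x)=(1,x,\|x\|^2)$.

(1) **Writing the logarithmic map as a mixture of Gaussians:** Let $q=A/(\beta_x\beta_y)=\sinh^2(d/2)$. In the orthonormal frame at $y$ parallel to the coordinate axes,
$$\operatorname{grad}q=\frac{\beta_y}2\nabla_yq=-\frac u{\beta_x\beta_y},\qquad\text{so}\qquad\log_yx=-\operatorname{grad}\frac{d^2}2=\frac{2d}{\sinh d}\cdot\frac u{\beta_x\beta_y}.$$
Changing variables to $\tanh\theta$ shows that
$$\frac d{\sinh d}=\int_0^\infty\frac{d\theta}{q+\cosh^2\theta}=\int_0^\infty e^{-sq}w(s)\,ds,\qquad w(s):=\int_0^\infty e^{-s\cosh^2\theta}\,d\theta .$$
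Substituting $s=\tau\beta_x\beta_y$ gives
$$\log_yx=2u\int_0^\infty w(\tau\beta_x\beta_y)\,e^{-\tau A}\,d\tau .\tag{4}$$
The function $w$ is holomorphic for $\operatorname{Re}s>0$, where $|w(s)|\le w(\operatorname{Re}s)$. For real $s$, it satisfies $w(s)\le Ce^{-s}(1+\log_+(1/s))$.

We also need three elementary relations:
$$\beta_y^2/4\le Q\le(\beta_y+\sqrt A)^2,\qquad\|u\|=\sqrt{AQ}=Q\tanh(d/2).\tag{5}$$
The first holds because $Q=1-2\langle x,y\rangle+\|x\|^2\|y\|^2\ge(1-\|y\|)^2$. The second holds because $\beta_x\le\beta_y+2\sqrt A$. For the third, expand $\|u\|^2$ using $\beta_x=\beta_y-2\langle x-y,y\rangle-A$.

(2) **Truncating the integral:** Let $L=\lceil C_1\Lambda\rceil$. The *scales* are the numbers $\tau=2^j$ with integer $|j|\le L$. A scale is *active* if $\tau\le L/\beta_y^2$. For large $C_1$, the blocks $[\tau,2\tau]$ of the active scales cover $[2^{-L},L/\beta_y^2]$.

We may discard three parts of (4):

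- the range below $2^{-L}$;
- the range above the last active block, where the integrand is $O(L)e^{-\tau Q}\le O(L)e^{-\tau\beta_y^2/4}$;
- any active block with $\tau A>L$, where the integrand is $O(L)e^{-L}$.

Together they contribute at most $L^{O(1)}2^{-L/4}2^{O(\Lambda)}$ per point, with implied constants independent of $C_1$. We fix $C_1$ so that this is at most $\gamma\eta/3$.

(3) **Constructing cells:** Store a random matrix $\Pi\in\{\pm k^{-1/2}\}^{k\times n}$ with $k=O(\Lambda)$. With probability at least $0.99$, it preserves the lengths of all the vectors $x_i-y$ up to a factor of $2$ (Achlioptas, 2003). We condition on such a $\Pi$.

We use the shifted grids of Chan (1998). For each scale $\tau$, let $\ell=\sqrt{L/\tau}$. Take the $k+1$ cubic grids in $\mathbb R^k$ of side $6(k+1)\ell$, shifted by $6j\ell(1,\dots,1)$ for $j=0,\dots,k$. Each grid partitions the inputs into cells through $\Pi$.

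Each coordinate of $\Pi y$ is at distance less than $3\ell$ from a wall in at most one grid. So in some grid, $\Pi y$ is at least $3\ell$ from every wall. Let $\mathcal C_\tau$ be the cell of $y$ in that grid. It contains every $x_i$ with $\tau A\le L$, and every $x_i$ in it has $\tau A=O(k^3L)=O(\Lambda^4)$. For active $\tau$, the relations (5) now give
$$\tau\|u\|=O(\Lambda^4)\,d(x_i,y)\le O(\Lambda^4)\,(r+d(z,y))\qquad\text{for }x_i\in\mathcal C_\tau .\tag{6}$$

Define
$$f_\tau(x)=\mathbf 1[x\in\mathcal C_\tau]\cdot2\int_1^2w(\theta\tau\beta_x\beta_y)\,e^{-\theta\tau A}\,d\theta .$$
By step (2), for each point of the stream, $\log_yx$ is within $\gamma\eta/3$ of $\sum_{\tau\text{ active}}f_\tau(x)\,\tau u$.

(4) **Constructing kernels:** Write $\beta_x=2^{-e}(\frac32+\xi)$, with $e\in\{0,\dots,2b\}$ and $\xi\in[-\frac12,\frac12)$. For each scale and each of its grids, let
$$K(x,x')=\mathbf 1[\text{same cell},\ e=e']\cdot\frac{3/4}{1-\xi\xi'}\int_1^2e^{-\theta\tau\|x-x'\|^2}\,d\theta .$$
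This kernel does not depend on $y$, and $K(x,x)\le1$. Let $\Phi$ be a feature map for the Gaussian kernel $e^{-\|x-x'\|^2}$. A feature map $\psi$ for $K$ has one orthogonal component for each pair $(\text{cell},e)$. In the component of $x$, the vector $\psi(x)$ is the square-integrable function
$$[1,2]\ni\theta\mapsto\tfrac{\sqrt3}2\,(\xi^j)_{j\ge0}\otimes\Phi(\sqrt{\theta\tau}\,x).$$

The function $\xi\mapsto w(\theta\tau\beta_y2^{-e}(\frac32+\xi))$ is holomorphic on the unit disk and bounded there by $O(\Lambda)$. By Parseval's identity, its sequence $a_e(\theta)$ of Taylor coefficients has $\ell_2$ norm $O(\Lambda)$. For the grid selected in step (3), let $\chi$ equal
$$\theta\mapsto\tfrac4{\sqrt3}\,a_e(\theta)\otimes\Phi(\sqrt{\theta\tau}\,y)$$
in each component $(\mathcal C_\tau,e)$, and zero elsewhere. Then $f_\tau=\langle\chi,\psi(\cdot)\rangle$ and $\|\chi\|^2=O(\Lambda^3)$.

(5) **Assembling the sketch:** Run Algorithm 1 for each of these $O(\Lambda^2)$ kernels, with $v_i=v(x_i)$ and $m=C\Lambda^7/\gamma$. Given $y$, query $f_\tau$ in the selected grid of each active scale. Apply the linear map $U:v(x)\mapsto\tau u$ to each answer, and add the results.

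By Theorem 4.3 and (6), the expected error summed over scales is $O(\Lambda^{13/2})(t/m)(r+d(z,y))$. By Markov's inequality, the error is at most $\gamma t(r+d(z,y))/3$ with probability at least $0.95$.

(6) **Counting bits:** Each copy of Algorithm 1 stores at most $m(1+\ln N)$ pairs in expectation. We abort if the total exceeds $100$ times the sum of these bounds, which has probability at most $0.01$.

Round each accumulator to multiples of $2^{-C_2\Lambda}$ after every update. This does not affect the coefficients $\alpha_s$. Since $|\alpha_s|\le\|\chi\|$ and $\|U\|\le2^{O(\Lambda)}$, it changes the answer by at most $\gamma\eta/3$ for large $C_2$. The accumulators have entries of size $O(N)$, so each pair takes $O(n\Lambda)$ bits.

The three errors add up to at most $\gamma t(r+d(z,y))$, and the memory is $\widetilde O(n/\gamma)$ bits. ∎

## C. Lower Bounds for Hyperbolic Space

In this section, we prove Theorem 5.2. We begin with three observations.

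**Steering:** Let $P$ be a list of points and let $\bar g\in T_y\mathcal M$. *Steering $P$ with $(y,\bar g)$* means appending $|P|$ copies of $\exp_y(-\bar g)$. The resulting stream has
$$g(y)=\tfrac12\,(g_P(y)-\bar g).\tag{7}$$

**Rounding:** In every construction in Appendices C and D, rounding to $C\log(\dim\mathcal M/\varepsilon)$ bits moves each point by at most $\varepsilon^3$. It therefore changes $\mu$ and $\sigma$ by at most $\varepsilon^3$. All the estimates absorb this error, and we omit it.

**Indexing:** Let $v_1,\dots,v_k$ be independent and uniform on a set $\mathcal V$ with $|\mathcal V|\ge2$. Suppose that each can be recovered from an $S$-bit state with probability at least $2/3$. Independence and Fano's inequality give
$$S\ge\sum_lI(v_l;\text{state}\mid\text{random bits})=\Omega(k\log|\mathcal V|).$$

### C.1. Proof of Theorem 5.2(a)

(1) **Placing the data:** Work in the upper half-space $\mathbb R^{n-1}\times(0,\infty)$, with $(0,1)$ corresponding to $o$. Let $\mathcal V$ be a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^{n-1}$. By volume, $|\mathcal V|\ge2^{n-1}$. For large $k$, put
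$$x_j(v)=(jk^2e_1+v,\,1),\qquad y_j=x_j(0),\qquad P=(x_j(v_j))_{j\le k}.$$

(2) **Bounding the influence of each point:** Let $y=(a,h)$ be within distance $1$ of $y_l$, and let $v,v'$ lie in the unit ball. Since $\log_y$ is uniformly bi-Lipschitz on $B(y,2)$,
$$c\|v-v'\|\le\|\log_yx_l(v)-\log_yx_l(v')\|\le C.\tag{8}$$
For $j\ne l$, we claim that
$$\|\log_yx_j(v)-\log_yx_j(v')\|=O(k^{-2}\log k).\tag{9}$$
Indeed, $\cosh d(y,(a',1))=(\|a-a'\|^2+1+h^2)/(2h)$. So the two vectors have lengths $O(\log k)$ that differ by $O(k^{-2})$. Both geodesics lie on semicircles of radius $\Omega(k^2)$, so both leave $y$ at an angle $O(k^{-2})$ from the upward vertical. This proves (9).

(3) **Decoding:** To recover $v_l$, steer with $(y_l,g_{P^0}(y_l))$, where $P^0=(y_j)_{j\le k}$. All points lie within $O(\log k)$ of $y_l$, so $\sigma$ and the Hessian bound $\zeta$ are $O(\log k)$. By (7)–(9) and Lemma 3.1, the mean is within $O(1/k)$ of $y_l$.

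Now take two data sets with different $v_l$. At the mean of the first steered stream, the two gradients differ by at least $c/k$, by (8) and (9). By Lemma 3.1, the two means are at least $c/(k\log k)$ apart. Take $k=\lfloor c'/(\varepsilon\log^2(1/\varepsilon))\rfloor$ with $c'$ small. Then no output is correct for both streams, so a correct output determines $v_l$. Indexing completes the proof. ∎

### C.2. Proof of Theorem 5.2(b)

(1) **Placing the data:** Work in the hyperboloid model, where $\log_yx=\frac d{\sinh d}(x-y\cosh d)$. Let $r=1/30$ and $k\le n/2$. Take orthonormal vectors $e_1,\dots,e_k\in\mathbb R^n$. Let $\mathcal V$ be a $\frac12$-separated set of $2^{\Omega(n)}$ unit vectors orthogonal to all of them. Put
$$x_j^\pm=\Big(\cosh r,\ \pm\sinh r\,\frac{e_j+v_j}{\sqrt2}\Big),\qquad y_l=(\cosh r,\ \sinh r\,e_l),\qquad P=(x_j^\pm)_{j\le k}.$$

(2) **Computing the gradient:** The distances from $y_l$ to the data do not depend on the $v_j$. For $j\ne l$, the points $x_j^\pm$ are equidistant from $y_l$, so $v_j$ cancels from their combined pull. For $j=l$, the point $x_l^+$ is strictly closer. Hence
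$$g_P(y_l)=\bar g_l+\frac\kappa k\,(0,v_l),$$
where $\kappa>0$ is an absolute constant. The tangent vector $\bar g_l$ does not depend on the data. It is orthogonal to $(0,v_l)$, so $\|\bar g_l\|\le2r$.

(3) **Decoding:** Steer with $(y_l,\bar g_l)$. All points lie in $B(o,3r)$, so $\sigma\le1$ and $\zeta-1\le36r^2<1/20$. By (7) and Lemma 3.1, a correct output satisfies
$$\Big\|\frac{2k}\kappa\log_{y_l}\hat\mu-(0,v_l)\Big\|\le\frac1{20}+\frac{2k\varepsilon}\kappa .$$
For $k=\lfloor c/\varepsilon\rfloor$ with $c$ small, the right side is less than $1/4$. This determines $v_l$, and indexing completes the proof. ∎

**Remark.** Every list $P$ in this construction has mean $o$ and variance $r^2$. So no rule that updates only the mean, the variance and a counter can be exact, even with unlimited precision.

## D. Lower Bounds for Positive Definite Matrices

### D.1. Proof of Theorem 6.1

Unmarked norms are Frobenius norms. Let $h$ be the largest power of two with $2h\le p$. Matrices of size $2h$ are padded with zeros, and we write
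$$J(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.$$

(1) **Choosing constants:** Let $\delta$ be a small absolute constant. Let $V$ be a symmetric $h\times h$ matrix with independent uniform entries $\pm h^{-1/2}$ on and above the diagonal. Since $\mathbb E\|V\|_{\rm op}=O(1)$, there is a constant $C_0\ge1$ with $\Pr[\|V\|_{\rm op}>C_0]\le\delta^2$ for all $h$.

Put $r=\delta/C_0^2$, and let $q$ be the largest power of two with $q\le\min(h,\delta r^3/\varepsilon)$. The implied constants in steps (3) and (4) do not depend on $\delta$.

(2) **Placing the data:** Form all tensor products of $\log_2q$ factors chosen from
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$
and tensor each with $I_{h/q}$. This gives the $q^2$ real Pauli matrices $W_l$. They are orthogonal, and $W_uW_l=H_{ul}W_lW_u$ for a $q^2\times q^2$ Hadamard matrix $H$. Exactly $k=q(q+1)/2$ of them are symmetric. The index $u$ will range over the symmetric ones, and $l$ over all of them.

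Let $V_u$ be independent copies of $V$, and let $\widetilde V_u=V_u\mathbf 1[\|V_u\|_{\rm op}\le C_0]$. Set
$$A_u=\operatorname{diag}(rW_u,\ r^2\widetilde V_u),\qquad P=(e^{\pm A_u})_u,\qquad Y_l=e^{rJ(W_l)}.$$

(3) **Computing the gradient:** Suppose that $\|A\|_{\rm op},\|B\|_{\rm op}\le r$. The symmetric Baker–Campbell–Hausdorff series has only terms of odd degree, and it gives
$$\tfrac12\big(\log_{e^B}e^A+\log_{e^B}e^{-A}\big)=-B-\tfrac1{12}[A,[A,B]]+O(r^5).$$
The remainder is in operator norm and is uniform in the dimension. For $A=A_u$ and $B=rJ(W_l)$,
$$[A,[A,B]]=J\big(r^3W_l-2r^4W_uW_l\widetilde V_u+r^5W_l\widetilde V_u^2\big).$$
Averaging over $u$, we obtain
$$\Delta_l:=g_P(Y_l)-\mathbb Eg_P(Y_l)=\frac{r^4}{6k}J(W_lZ_l)+\Xi_l,\qquad Z_l:=\sum_uH_{ul}W_uV_u .$$
Here $\Xi_l$ is an average of $k$ independent centered matrices, which collect the fifth-order terms and the truncation. Each has mean square norm $O(C_0^4r^{10}h+\delta^2r^8h)=O(\delta^2r^8h)$. With $s=r^4\sqrt{h/k}$, it follows that
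$$\mathbb E\|Z_l\|^2=kh,\qquad\mathbb E\|\Xi_l\|=O(\delta s),\qquad\mathbb E\|\Delta_l\|=O(s).$$

(4) **Decoding:** Steer with $(Y_l,\mathbb Eg_P(Y_l))$. The point $Y_l$ and all points of the stream lie in the geodesically convex set $e^{-3r}I\preceq X\preceq e^{3r}I$. Thus $\zeta-1\le36r^2$ and $\varepsilon\sigma=O(\varepsilon r\sqrt h)=O(\delta s)$. By (7) and Lemma 3.1, a correct output satisfies
$$\|2\log_{Y_l}\hat\mu-\Delta_l\|\le36r^2\|\Delta_l\|+O(\delta s).$$
Let $\widehat Z_l$ be $(6k/r^4)W_l^\top$ times the $(1,2)$ block of $2\log_{Y_l}\hat\mu$. On success, $\|\widehat Z_l-Z_l\|\le e_l$, where $e_l$ depends only on the $V_u$ and $\mathbb Ee_l=O(\delta\sqrt{kh})$.

Let $M_l=\widehat Z_l/\|\widehat Z_l\|$, or $M_l=0$ if $\widehat Z_l=0$. Then $\langle M_l,Z_l\rangle$ is at least $\|Z_l\|-2e_l$ on success, and at least $-\|Z_l\|$ always. Success has probability at least $2/3$ for each input.

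Since $Z_l$ is a Rademacher sum, $\mathbb E\|Z_l\|^4\le3(kh)^2$. Hölder's inequality then gives $\mathbb E\|Z_l\|\ge\sqrt{kh/3}$. For small $\delta$, we conclude that
$$\mathbb E\sum_l\langle M_l,Z_l\rangle\ge\sum_l\Big(\tfrac13\mathbb E\|Z_l\|-2\,\mathbb Ee_l\Big)\ge cq^2\sqrt{kh}.\tag{10}$$

(5) **Counting states:** Fix the random bits of the algorithm. The tuple $(M_l)_l$ is then determined by the state after $P$, so it takes at most $2^S$ values. For any one value,
$$\sum_l\langle M_l,Z_l\rangle=\sum_u\langle T_u,V_u\rangle,\qquad T_u=W_u^\top\sum_lH_{ul}M_l,\qquad\sum_u\|T_u\|^2\le q^4,$$
where the inequality holds because $H$ is Hadamard. This is a Rademacher sum of variance at most $2q^4/h$. The expected maximum of $2^S$ such sums is at most $2q^2\sqrt{S/h}$. Comparing with (10) gives
$$S\ge ckh^2=\Omega(p^2\min(\varepsilon^{-2},p^2)).\qquad∎$$

### D.2. Proof of Theorem 6.2(a)

(1) **Placing the data:** For small $\delta$, choose an even number $k\asymp\delta^{-(p-1)}$ of unit vectors $a_i\in\mathbb R^p$ such that the points $\pm a_i$ are $\delta$-separated. A greedy construction gives a code of $2^{\Omega(k)}$ words $\xi\in\{0,1\}^k$, each of weight $k/2$, at pairwise Hamming distance at least $k/10$. With $L=4p\ln(1/\delta)$, put
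$$P_\xi=\big(\exp((2L+\xi_i)\,a_ia_i^\top)\big)_{i\le k},\qquad Y_u=\exp(-Luu^\top)\quad(\|u\|=1).$$
Write $F_\xi$ and $g_\xi$ for the functions $F$ and $g$ of $P_\xi$.

(2) **Computing the objective:** Let $X=\exp(saa^\top)$ with $s\in\{2L,2L+1\}$, and let $\ell=\ln(1+(e^L-1)\langle a,u\rangle^2)$. On a plane containing $a$ and $u$, the matrix $Y_u^{-1}X$ has determinant $e^{s+L}$ and trace $e^{s+\ell}+O(e^L)$. It is the identity on the orthogonal complement. Hence
$$d(X,Y_u)^2=(s+\ell)^2+(L-\ell)^2+O(Le^{-L}).$$
Moreover, $\ell-L$ differs from $\ln\langle a,u\rangle^2$ by at most $\ln(1+e^{-L}/\langle a,u\rangle^2)$. As a function of $u$, this has norm $O(e^{-L/4})$ in $L^2$ of the sphere.

Take distinct codewords, and let $\omega=\xi-\xi'$. Since $\sum_i\omega_i=0$, we have, in $L^2$,
$$F_\xi(Y_u)-F_{\xi'}(Y_u)=\frac1k\Psi(u)+O(\delta^p),\qquad\Psi(u):=\sum_i\omega_i\ln\langle a_i,u\rangle^2 .$$

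(3) **Bounding $\Psi$ from below:** The kernel $|\langle a,u\rangle|^\alpha$ acts on spherical harmonics of degree $2j$ with eigenvalue
$$\lambda_0(\alpha)\,(-1)^j\frac{(-\alpha/2)_j}{((p+\alpha)/2)_j}.$$
Here $\lambda_0(\alpha)$ is the mean of the kernel and $(\cdot)_j$ is the rising factorial. This is the classical Funk–Hecke computation, valid for $\alpha>-1$ (cf. Li et al., 2023, proof of Lemma 2.1). Differentiate at $\alpha=0$. For $j\ge1$, the operator $\mathcal L$ with kernel $\ln\langle a,u\rangle^2$ then has eigenvalues of absolute value $(j-1)!/(p/2)_j\asymp j^{-p/2}$.

Using disjoint bumps of radius $\delta/3$, build an even smooth function $\psi$ with $\psi(a_i)=\omega_i$, whose derivatives of order $j$ are $O(\delta^{-j})$. By interpolation, its Sobolev norm of order $p/2$ is $O(\delta^{-p/2})$. Thus $\psi$ equals a constant plus $\mathcal L\varphi$, with $\|\varphi\|_2=O(\delta^{-p/2})$. It follows that
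$$k/10\le\sum_i\omega_i\psi(a_i)=\langle\Psi,\varphi\rangle\le C\delta^{-p/2}\|\Psi\|_2 .$$

(4) **Separating two codewords:** By steps (2) and (3), some $u$ has $|F_\xi(Y_u)-F_{\xi'}(Y_u)|\ge c\delta^{p/2}$. Also $F_\xi(I)=F_{\xi'}(I)$ and $d(I,Y_u)=L$. So some $y$ on the geodesic from $I$ to $Y_u$ has
$$\|g_\xi(y)-g_{\xi'}(y)\|\ge c\delta^{p/2}/L .$$
Steer both lists with $(y,g_\xi(y))$. Then $\zeta$ and both standard deviations are $O(L)$. The first mean is $y$. By Lemma 3.1, the second is at least $c\delta^{p/2}/L^2$ away from it. Choose $\delta^{p/2}=C\varepsilon\log^3(1/\varepsilon)$, so that no output is correct for both streams.

(5) **Decoding:** After rounding, there are only $\varepsilon^{-O(1)}$ possible appended points. Run $O(\log(1/\varepsilon))$ independent copies of the algorithm on $P_\xi$. With probability at least $2/3$, for every possible appended point, a majority of the copies answer correctly. By step (4), their states then determine $\xi$. Hence $S\log(1/\varepsilon)=\Omega(k)$, and $k=\Omega(\varepsilon^{-2+2/p}/\log^6(1/\varepsilon))$. ∎

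## E. Derivation of the Gradient Sketch for Small Matrices

In this section, we construct a deterministic $\gamma$-gradient sketch for $\mathbb P_p$ with $\widetilde O(\gamma^{-2D/(D+1)})$ bits. This completes the proof of Theorem 6.2(b).

Call a class of $\{0,1\}$-valued functions *simple* if it has $O(m^D)$ distinct restrictions to any $m$ points. Fix finitely many simple classes. Let $\mathcal H_s$ consist of the products of at most $s$ of their members, including the constant $1$. The number of classes and the value of $s$ will depend only on $p$.

### E.1. A Few Useful Lemmas

**Lemma E.1.** *Let $\nu$ be a finitely supported probability measure, and let $0<\rho\le\frac12$. There is a linear space of dimension $\rho^{-2D}\log^{O(1)}(4/\rho)$ that is within $L^2(\nu)$-distance $\rho$ of every member of $\mathcal H_s$.*

*Proof.* We induct on $s$, the case $s=0$ being trivial. Consider $fh$, with $f$ in a given simple class and $h\in\mathcal H_{s-1}$.

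By Haussler's packing lemma, a simple class has a $2^{-j}$-net $\mathcal N_j$ in $L^2(\nu)$ of size $O(2^{2Dj})$ (Matoušek, 1999, Lemma 5.14; weights are handled by repeating points). Let $\mathcal N_0=\{0\}$. Choose $f_J\in\mathcal N_J$ nearest to $f$, and then $f_{j-1}\in\mathcal N_{j-1}$ nearest to $f_j$, breaking ties by a fixed rule. At level $j$ there are $O(2^{2Dj})$ possible increments $\phi=f_j-f_{j-1}$, each of norm at most $2^{1-j}$.

For each nonzero increment, apply the induction hypothesis to the measure $\phi^2\nu/\|\phi\|^2$, with accuracy $2^{j-J-1}$. This gives a space $E_\phi$ of dimension $2^{2D(J-j)}J^{O(1)}$ such that $\phi h$ is within $2^{-J}$ of $\phi E_\phi$ in $L^2(\nu)$.

The sum of the spaces $\phi E_\phi$, over all increments and classes, has dimension $2^{2DJ}J^{O(1)}$. It is within $(J+1)2^{-J}$ of $fh$. Take the least $J$ for which this is at most $\rho$. ∎

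**Lemma E.2.** *A deterministic one-pass algorithm can keep $O(m\Lambda)$ weighted points, of total weight $t$, that estimate $\sum_ih(x_i)$ for all $h\in\mathcal H_s$ with error $\widetilde O(t\,m^{-(D+1)/(2D)})$.*

*Proof.* We may assume that $2\le m\le N$.

(1) **Halving:** We use the following form of the partial coloring lemma (Lovett & Meka, 2015, Theorem 4). Let $\xi_0\in[-1,1]^k$, let $w_j\in\mathbb R^k$, and let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le k/16$. Then some $\xi\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $|\langle\xi-\xi_0,w_j\rangle|\le c_j\|w_j\|$ for all $j$.

Start with $2m$ points and the zero coloring, and suppose that $k$ coordinates are still fractional. If $k$ is polylogarithmic in $m$, round them arbitrarily. Otherwise, apply Lemma E.1 to the uniform measure on them, with $\rho=k^{-1/(2D)}\log^{O(1)}m$, to obtain a space of dimension at most $k/32$. Use $c_j=0$ for a basis of this space. Use $c_j=C\sqrt{\log m}$ for the $m^{O(1)}$ residuals of members of $\mathcal H_s$, which have norm at most $\rho\sqrt k$.

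After $O(\log m)$ rounds we have a full coloring with discrepancy $\Delta=\widetilde O(m^{1/2-1/(2D)})$. Since $1\in\mathcal H_s$, flipping at most $\Delta/2$ signs makes the two color classes equal in size.

(2) **Merging:** Keep a buffer for each weight $2^j$. When it holds $2m$ points, pass one color class to the next buffer and discard the other. Each such step costs error at most $2^{j+1}\Delta$, and there are at most $t/(2^{j+1}m)$ steps at level $j$. Sum over the $O(\Lambda)$ levels. ∎

### E.2. Expressing the Logarithmic Map through Thresholds

The sketch returns the weighted sum of $\log_YX$ over the points kept by Lemma E.2. It remains to choose the classes and to bound the error in $e^\top(\log_YX)e$ for each unit vector $e$.

We use the fundamental theorem of calculus in the following form. If $\Psi$ is smooth on a box with lower corner $\alpha$, then
$$\Psi(\theta)=\sum_J\int\partial_J\Psi(\theta'_J,\alpha_{J^c})\prod_{j\in J}\mathbf 1[\theta_j>\theta'_j]\,d\theta'_J ,\tag{11}$$
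where $J$ ranges over sets of coordinates and each integral is over the corresponding face of the box. Thresholds of a fixed scalar function of $X$ form a simple class. Recall that the eigenvalues of $X$, $Y$ and the center $z$ lie between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$, and that
$$\log Z=\int_0^\infty\Big(\frac I{1+\tau}-(Z+\tau I)^{-1}\Big)d\tau .\tag{12}$$

(1) **Small balls:** Suppose that $r\le1/(8p)$. Write $X=z^{1/2}(I+E)z^{1/2}$, so that the entries of $E$ lie in $[-2r,2r]$. On this box, $\|E\|_{\rm op}\le\frac14$.

For complex symmetric $E$ with $\|E\|_{\rm op}\le\frac12$, the matrix $Z=Y^{-1/2}XY^{-1/2}$ has norm at most $2^{O(\Lambda)}$ and Hermitian part at least $2^{-O(\Lambda)}I$. So (12) is holomorphic in $E$ and bounded by $O(\Lambda)$. By Cauchy's estimates, its mixed derivatives on the box are $O(\Lambda)$.

By (11), $e^\top(\log_YX)e$ is a constant plus a combination of products of thresholds on the entries of $E$, with total absolute weight $O(\Lambda r)$. The sketch sums the constant exactly.

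(2) **Large balls:** Suppose that $r>1/(8p)$. Extend $e=e_1$ to an orthonormal basis. Let $y_j=\sqrt\tau\,Y^{1/2}e_j$, and let $x_1,\dots,x_p$ now denote the columns of $X^{1/2}$. By (12),
$$e^\top(\log_YX)e=\int_0^\infty\Big(\frac\tau{1+\tau}-y_1^\top(X+\tau Y)^{-1}y_1\Big)\frac{d\tau}\tau .$$
Restricting to $|\ln\tau|\le C\Lambda$ changes this by at most $\gamma^2$.

Since $X+\tau Y=\sum_jx_jx_j^\top+\sum_jy_jy_j^\top$, the matrix determinant lemma and the Cauchy–Binet formula give
$$y_1^\top(X+\tau Y)^{-1}y_1=\frac{\sum_{T\ni y_1}\det(T)^2}{\sum_T\det(T)^2},\tag{13}$$
where $T$ ranges over the choices of $p$ of these $2p$ vectors. If $T$ contains $k$ of the $x_j$, then
$$\det(T)=\lambda_T\langle a_T,u_T\rangle .$$
Here $\lambda_Ta_T\in\bigwedge^k\mathbb R^p$ is the wedge product of those $x_j$, normalized by $\lambda_T>0$ and $\|a_T\|_\infty=1$. The decomposable $k$-vector $u_T$ does not depend on $X$.

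Add $\iota=2^{-C'\Lambda}$ to each $\langle a_T,u_T\rangle^2$. The denominator of (13) is at least $\det X\ge2^{-O(\Lambda)}$. So for large $C'$, this changes the truncated integral by at most $\gamma^2$. The modified ratio is a sum of softmax probabilities in the variables
$$\ln\lambda_T^2\qquad\text{and}\qquad\ln(\langle a_T,u_T\rangle^2+\iota).$$
There are $O(1)$ variables, each of absolute value $O(\Lambda)$, and the mixed derivatives in (11) are $O(1)$. So the ratio is a combination of products of thresholds on these variables, with total absolute weight $\Lambda^{O(1)}$.

(3) **Checking that the thresholds are simple:** Only the second kind of variable needs attention. Assign each $a_T$ to one facet of the cube $\|a\|_\infty\le1$ that contains it. Except at one threshold value, which does not affect (11), a threshold is either constant or a sum of $O(1)$ functions
$$\mathbf 1[a_T\text{ is assigned to a given facet}]\cdot\mathbf 1[\langle a_T,u\rangle>1],\qquad u\text{ decomposable}.$$

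For $p\le3$, a facet has dimension at most $p-1=D$, so its half-spaces induce $O(m^D)$ patterns on $m$ points. For $p\ge4$, the decomposable $k$-vectors are covered by finitely many polynomial charts with $k(p-k)+1\le D$ parameters. Any $m$ polynomials of bounded degree in $D$ variables have $O(m^D)$ sign patterns (Matoušek, 2002, Theorem 6.2.1). In both cases the classes are simple.

(4) **Putting everything together:** By Lemma E.2, in either case the gradient has error
$$\widetilde O\big(tr\,m^{-(D+1)/(2D)}\big)+O(\gamma^2tr).$$
Since $\gamma$ may be taken smaller than any constant depending on $p$, this is at most $\gamma tr$ for some $m=\widetilde O(\gamma^{-2D/(D+1)})$. Each stored point takes $O(\Lambda)$ bits. ∎
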